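\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\J}{\mathcal J_m}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arcosh}{arcosh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On localized sampling formulas that adapt to the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A square integrable function with bandwidth $\delta<\pi$ can be recovered from $2m$ neighboring integer samples with an error that decays exponentially in $m$. The $\sinh$-type regularized Shannon formula has the exponent $\pi-\delta$, and the best worst-case exponent is $2\log\cot(\delta/4)$. We construct a nonlinear formula which has the optimal worst-case order and amplifies noise of a known level by $\mathcal O(\sqrt m)$. For exact samples of each fixed function, it converges uniformly on $\R$ with at least the exponent $\gamma(K)$ given by the Green function of the spectrum $K$. This exponent exceeds $2\log\cot(\delta/4)$ unless $K=[-\delta,\delta]$. The spectrum is not supplied, and the weights are computed from one block of $2m$ samples. The gain sets in at an index that depends on the function. We prove that this dependence and the nonlinearity are both unavoidable. For a known finite union of intervals $K$ with disjoint $2\pi$-translates, the minimal worst-case error has the exact order $m^{-1/2}\e^{-\gamma(K)m}$, also below the Nyquist rate.

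\medskip
AMS \emph{Subject Classifications}: 94A20, 41A25, 42A10, 31A15.
\end{abstract}

\section{Introduction}

By the Whittaker--Kotelnikov--Shannon theorem, a function $f\in L^2(\R)$ is determined by its values at the integers if its Fourier transform
\[
\hat f(\omega)\coloneqq\int_\R f(x)\,\e^{-\ii\omega x}\dd x
\]
vanishes outside $[-\delta,\delta]$, where $0<\delta<\pi$. We denote this space by $\B_\delta$ and call $K_f\coloneqq\operatorname{supp}\hat f$ the \emph{spectrum} of $f$. Since the sampling series converges slowly, it is customary to multiply the sinc function by a window supported on $[-m,m]$. The result is a \emph{localized sampling formula}
\begin{equation}\label{eq:R}
(Rf)(n+t)=\sum_{k\in\J}c_k(t)\,f(n+k),\qquad n\in\Z,\ t\in[0,1),
\end{equation}
with $\J\coloneqq\{1-m,\dots,m\}$. We admit arbitrary complex weights $c_k(t)$.

The Gaussian window was analyzed by Qian \cite{Q03}. Kircheis, Potts and Tasche \cite[Theorem~6.1]{KPT22} doubled its exponent by means of the $\sinh$-type window. In our normalization (their rate $L$ and bandwidth $\delta'$ give $\delta=2\pi\delta'/L$) their estimate reads
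\begin{equation}\label{eq:sinh}
\|f-R_{\sinh,m}f\|_\infty\le3\sqrt{\delta/\pi}\;\e^{-(\pi-\delta)m}\,\|f\|_2 .
\end{equation}
They also showed that sample errors of size $\varepsilon$ contribute $\mathcal O(\varepsilon\sqrt m)$. One step in the proof of \eqref{eq:sinh} rests on numerical evidence; a complete proof with a larger prefactor is given in \cite{KPT24}. Chen and Zhang \cite{CZ26} found kernels with a larger exponent. Improving the lower bound of \cite{MXZ09}, Huang and Zhang \cite{HZ26} proved that, for fixed $\delta$, the minimal worst-case error of all methods based on these $2m$ samples has the exact order
\begin{equation}\label{eq:HZ}
m^{-1/2}\,\e^{-\gamma_\delta m},\qquad\gamma_\delta\coloneqq2\log\cot\frac\delta4>\pi-\delta .
\end{equation}

These estimates see only the band $[-\delta,\delta]$, although the spectrum of a signal often fills just a part of it. In this paper we go beyond \eqref{eq:HZ} for every function of this kind. To a spectrum $K$ we attach an exponent $\gamma(K)$, which is a critical value of a Green function. It satisfies $\gamma(K)>\gamma_\delta$ for every nonempty compact $K\subsetneq[-\delta,\delta]$. Our results are the following.
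\begin{enumerate}
\item If $K$ is a \emph{known} finite union of intervals with disjoint $2\pi$-translates, then the minimal worst-case error has the exact order $m^{-1/2}\e^{-\gamma(K)m}$. Here $K$ need not lie in $(-\pi,\pi)$.
\item If the spectrum is \emph{unknown}, a nonlinear formula $S_m$ attains the worst-case order \eqref{eq:HZ} on $\B_\delta$ and amplifies noise of a known level by $\mathcal O(\sqrt m)$. For exact samples of each nonzero $f\in\B_\delta$ it also satisfies
\[
\limsup_{m\to\infty}\|f-S_mf\|_\infty^{1/m}\le\e^{-\gamma(K_f)} .
\]
The value at $n+t$ is computed from the samples on $n+\J$, with parameters obtained from the samples on $\J$. On $[0,1)$, therefore, only the $2m$ samples of \eqref{eq:R} are used.
\item For finite unions of intervals the exponent $\gamma(K)$ is best possible. A method with the exponent $\gamma_\delta$ on $\B_\delta$ cannot improve on it for all functions with spectrum in a given subinterval if the method is linear, or if the bounds are to be uniform in $f$.
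\end{enumerate}

Spectral information has been used before, for regularized multiband sampling \cite{Se10}, for interpolation with spectral priors \cite{Ha24}, and in iteratively reweighted extrapolation \cite{CP91}. The first result is an analogue of the theorem of Fuchs \cite{Fu78} on polynomial approximation on sets with several components. Its upper bound combines the resolvent construction of \cite{HZ26} with an argument of Widom \cite{Wi69}. The comparison of nested estimates in the second result follows an idea of Lepski \cite{Le90}.

Section~\ref{sec:green} introduces $\gamma(K)$ and collects inequalities for trigonometric polynomials. Section~\ref{sec:general} gives a common error and robustness estimate for a family of formulas \eqref{eq:R}. Known spectra are treated in Section~\ref{sec:known}. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:unknown}, and Section~\ref{sec:limits} establishes its limits.

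\section{Green function of a spectrum}\label{sec:green}

For compact $K\subset\R$ let $\B(K)$ be the space of continuous $f\in L^2(\R)$ with $K_f\subset K$, and put
\[
\|u\|_K^2\coloneqq\frac1{2\pi}\int_K|u(\omega)|^2\dd\omega,\qquad K^\eta\coloneqq K+[-\eta,\eta].
\]
Let $\mathcal P_m$ be the space of trigonometric polynomials of degree at most $m$. The letter $C$ denotes positive constants that depend only on the sets and auxiliary functions fixed in a statement, and never on $m$. For the basic facts of potential theory we refer to \cite{Ra95}.

A \emph{multiband set} is a nonempty finite union $K$ of nondegenerate compact intervals whose translates $K+2\pi\ell$, $\ell\in\Z$, are pairwise disjoint. The components of $E\coloneqq K+2\pi\Z$ are called \emph{bands}, and those of $\R\setminus E$ are called \emph{gaps}. Each band lies in exactly one translate $K+2\pi\ell$, and $\ell$ is its \emph{label}. A gap is \emph{critical} if the two adjacent bands have different labels. Every period contains a critical gap. If $K\subset(-\pi,\pi)$, then the gap around $\pi$ is the only critical one modulo $2\pi$.

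Let $\mu$ be the equilibrium measure of the union of arcs $\mathbb E\coloneqq\{\e^{\ii\omega}:\omega\in K\}$. Let $g(z)=\int\log|z-\zeta|\dd\mu(\zeta)-\log\operatorname{cap}\mathbb E$ be its Green function with pole at infinity. For $\omega\in\C$ we set
\begin{equation}\label{eq:G}
G_K(\omega)\coloneqq2g(\e^{\ii\omega})+\operatorname{Im}\omega
=2\int\log\Big|2\sin\frac{\omega-s}2\Big|\dd\mu(\e^{\ii s})-2\log\operatorname{cap}\mathbb E .
\end{equation}
This is the unique continuous $2\pi$-periodic function that vanishes on $E$, is harmonic off $E$, and differs from $|\operatorname{Im}\omega|$ by a bounded function. It is positive off $E$. Differentiation of \eqref{eq:G} gives $G_K''\le-\frac12$ on each gap. Hence $G_K$ has a unique maximum point $\xi$ there, and
\begin{equation}\label{eq:concave}
G_K(\omega)\le G_K(\xi)-\tfrac14(\omega-\xi)^2\quad\text{on the gap}.
\end{equation}
We define
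\[
\gamma(K)\coloneqq\min_{I\text{ critical gap}}\ \max_IG_K,\qquad\Gamma(K)\coloneqq\max_\R G_K .
\]
For $K=[-\delta,\delta]$ one has on the gaps
\begin{equation}\label{eq:interval}
G_K(\omega)=2\arcosh\frac{|\sin(\omega/2)|}{\sin(\delta/2)},\qquad\text{so that}\quad\gamma(K)=\gamma_\delta .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $K\subsetneq K'\subset(-\pi,\pi)$ be multiband sets. Then $G_K\ge G_{K'}$ and $\gamma(K)>\gamma(K')$. Moreover, $\gamma(K^\eta)\to\gamma(K)$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
As a function of $\e^{\ii\omega}$, the difference $G_K-G_{K'}$ is bounded and harmonic off the arcs of $K'$. Its boundary values are those of $G_K$. By the maximum principle it is positive off these arcs and at most $\max_{K'}G_K$. The critical gap of $K'$ lies in that of $K$, which gives the strict inequality. For $K'=K^\eta$ we have $\max_{K'}G_K\to0$, which gives the limit.
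\end{proof}

For an arbitrary nonempty compact $K\subset(-\pi,\pi)$, the set $K^\eta$ is a multiband set if $\eta>0$ is small. By Lemma~\ref{lem:mono} we may extend the definition by
\begin{equation}\label{eq:gamma}
\gamma(K)\coloneqq\lim_{\eta\downarrow0}\gamma(K^\eta)\in(0,\infty].
\end{equation}
Every compact $K\subsetneq[-\delta,\delta]$ lies in a multiband set $K'\subsetneq[-\delta,\delta]$, and therefore $\gamma(K)\ge\gamma(K')>\gamma_\delta$.

In the next two lemmas $K$ is a multiband set with components $[b_j-a_j,b_j+a_j]$, $j=1,\dots,N$. We write $G=G_K$ and $\gamma=\gamma(K)$. The polynomial
\[
w(\omega)\coloneqq\prod_{j=1}^N\big(\cos(\omega-b_j)-\cos a_j\big)
\]
vanishes exactly at the endpoints of the bands.

\begin{lemma}\label{lem:BW}
Let $A\subset K$ be a nondegenerate compact interval. Then there is $h\in(0,1)$ such that for all $m\in\N$, $p\in\mathcal P_m$ and $\omega\in\R$,
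\[
|p(\omega)|\le C\,\big(\e^{m\gamma/2}+\e^{mG(\omega)}\big)\,\|wp\|_K^{1-h}\,\|wp\|_A^h .
\]
\end{lemma}

\begin{proof}
Fix $d>0$ so small that $U\coloneqq\{\omega\in\C:\dist(\omega,E)\le d\}$ has bounded components and $G\le\gamma/2$ on $U$. Let $P\coloneqq wp\not\equiv0$. As a function of $z=\e^{\ii\omega}$, the difference $\log|P|-(m+N)G$ is subharmonic and bounded above on the complement of $\mathbb E$ in the Riemann sphere. It is therefore at most $\int\log|P|\dd\nu_z$, where $\nu_z$ is the harmonic measure.

Let $\dist(\omega,E)\ge d$. By Harnack's inequality, $C^{-1}\mu\le\nu_z\le C\mu$. In particular the arc corresponding to $A$ has $\nu_z$-measure at least some fixed $h\in(0,1)$. On each arc of $\mathbb E$, the measure $\mu$ is at most the equilibrium measure of that arc. The density of the latter has inverse square root singularities at the endpoints and is otherwise bounded, so it belongs to $L^{4/3}$.

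Put $\lambda\coloneqq\|P\|_K/\|P\|_A\ge1$. Let $\psi\coloneqq\lambda|P|$ on $A$ and $\psi\coloneqq|P|$ on $K\setminus A$, so that $\|\psi\|_K\le\sqrt2\,\|P\|_K$. The inequalities of Jensen and H\"older give
\[
\int\log|P|\dd\nu_z\le2\log\int\psi^{1/2}\dd\nu_z-h\log\lambda\le\log\big(C\|P\|_K\big)-h\log\lambda .
\]
Thus $|P(\omega)|\le C\e^{(m+N)G(\omega)}\|P\|_K^{1-h}\|P\|_A^h$. The functions $1/w$ and $\e^{NG}$ are bounded on $\partial U\cup(\R\setminus U)$. This proves the assertion on $\R\setminus U$. On $U$ it follows from the maximum principle for $p$.\end{proof}

Let $\mathcal Q_{m,\xi}$ consist of the polynomials
\begin{equation}\label{eq:Q}
q(\omega)=\prod_{j=1}^{2m}\Big(\cos\frac{\omega-\xi}2-x_j\sin\frac{\omega-\xi}2\Big),\qquad x_j\in\R .
\end{equation}
These are the $q\in\mathcal P_m$ with $q(\xi)=1$ and $2m$ real zeros per period.

\begin{lemma}\label{lem:widom}
Let $\xi\in\R\setminus E$ be fixed, and let $q$ minimize $\|q\|_K$ among all $q\in\mathcal P_m$ with $q(\xi)=1$. Then $q\in\mathcal Q_{m,\xi}$ and $\|q\|_K\le C\e^{-mG(\xi)}$.
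\end{lemma}

\begin{proof}
Every competitor has the form $\sin^{2m}\frac{\omega-\xi}2\cdot\Pi\big(\cot\frac{\omega-\xi}2\big)$ with a monic polynomial $\Pi$ of degree $2m$, and conversely. Replacing the zeros of $\Pi$ by their real parts does not increase $|q|$ on $\R$. Since the minimizer is unique, it belongs to $\mathcal Q_{m,\xi}$.

For the bound we follow \cite{Wi69}. We may assume that $m$ is large, since otherwise the competitor $1$ suffices. Put $k\coloneqq2m-N$. For each arc $\mathbb E_j$ of $\mathbb E$ choose a point $\zeta_j\in\mathbb E_j$ and $\theta_j\in[0,1)$ with $k\mu(\mathbb E_j)+\theta_j\in\Z$. Then
\[
F(z)\coloneqq(\operatorname{cap}\mathbb E)^{-k}\exp\Big(k\int\log(z-\zeta)\dd\mu(\zeta)\Big)\prod_{j=1}^N(z-\zeta_j)^{\theta_j}
\]
is single-valued on $\C\setminus\mathbb E$, with $|F(z)|=\e^{kg(z)}\prod_j|z-\zeta_j|^{\theta_j}$. At infinity it has a pole of order at most $2m$. Let $Q$ be its polynomial part there.

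Let $\Delta$ be the outer minus the inner boundary value of $F$ on the unit circle. It vanishes off $\mathbb E$, and both boundary values are bounded by $2^N$ on $\mathbb E$. Projection onto the nonnegative Fourier modes gives
\[
Q(z)=F(z)+\frac1{2\pi\ii}\int_{\mathbb E}\frac{\Delta(\zeta)}{\zeta-z}\dd\zeta,\qquad|z|<1 .
\]
The $H^2$ norm of the last term is at most $2^{N+1}$, and its limit at $\e^{\ii\xi}$ is bounded independently of $m$. Hence $p(\omega)\coloneqq\e^{-\ii m\omega}Q(\e^{\ii\omega})\in\mathcal P_m$ satisfies $\|p\|_K\le C$ and $|p(\xi)|\ge C^{-1}\e^{mG(\xi)}-C$. Now compare $q$ with $p/p(\xi)$.
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $I$ be a nondegenerate compact interval of length less than $2\pi$, and let $v$ be a real trigonometric polynomial that vanishes at its endpoints. Then for all $m\in\N$, $H\in\mathcal P_m$ and $t\in[0,1]$,
\[
\|v\,(H'-\ii tH)\|_I\le Cm\,\|H-\e^{\ii t\cdot}\|_I .
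\]
\end{lemma}

\begin{proof}
We first derive a Bernstein inequality from Slepian's differential operator \cite{Sl78}. For this we may take $I=[-a,a]$. Put $v_0\coloneqq\cos\omega-\cos a$, $\Lambda\coloneqq n(n+1)$ and $\mathcal Dp\coloneqq(v_0p')'+\Lambda\,p\cos\omega$. Then
\[
\mathcal D\e^{\ii k\omega}=\tfrac{\Lambda-k(k+1)}2\,\e^{\ii(k+1)\omega}+k^2\cos a\;\e^{\ii k\omega}+\tfrac{\Lambda-k(k-1)}2\,\e^{\ii(k-1)\omega}.
\]
Thus $\mathcal D$ maps $\mathcal P_n$ into itself, and its matrix has absolute column sums at most $\Lambda$. Its eigenvalues on $\mathcal P_n$ therefore have modulus at most $\Lambda$. Since $\mathcal D$ is symmetric in $L^2(I)$, integration by parts yields $\int_Iv_0|p'|^2\le2\Lambda\int_I|p|^2$. As $v^2\le Cv_0$ on $I$, we obtain $\|vp'\|_I\le Cn\|p\|_I$ for $p\in\mathcal P_n$.

Now let $r\coloneqq H-\e^{\ii t\cdot}$ and $P\coloneqq H'-\ii tH=r'-\ii tr$. Then
\[
\int_Iv^2|P|^2=-\int_Ir\,\big(v'\cdot v\overline P+v\,(v\overline P)'+\ii t\,v^2\overline P\big).
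\]
The Bernstein inequality, applied to $v\overline P$, gives $\|vP\|_I^2\le Cm\,\|r\|_I\,\|vP\|_I$.
\end{proof}

\section{Localized sampling formulas with prescribed frequencies}\label{sec:general}

For $c\in\C^{\J}$ we put
\[
H_c(\omega)\coloneqq\sum_{k\in\J}c_k\e^{\ii k\omega},\qquad e_K(c,t)\coloneqq\|\e^{\ii t\cdot}-H_c\|_K .
\]
Let $f\in\B(K)$, and let the data satisfy $|y_k-f(k)|\le\varepsilon$. Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\Big|f(n+t)-\sum_{k\in\J}c_ky_{n+k}\Big|\le e_K(c,t)\,\|f\|_2+\|c\|_1\,\varepsilon .
\end{equation}
For $\varepsilon=0$ the constant $e_K(c,t)$ is sharp. We set
\[
\rho_m(K,t)\coloneqq\min_ce_K(c,t),\qquad\rho_m(K)\coloneqq\sup_{t\in[0,1)}\rho_m(K,t).
\]
If $r\not\equiv0$ is the residual $\e^{\ii t\cdot}-H_c$ of the minimizer, then the function $\phi\in\B(K)$ with $\hat\phi=\overline r/\|r\|_K$ on $K$ satisfies
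\begin{equation}\label{eq:phi}
\|\phi\|_2=1,\qquad\phi|_{\J}=0,\qquad\phi(t)=\rho_m(K,t).
\end{equation}
Since $\phi$ and $-\phi$ have the same samples, $\rho_m(K,t)$ is the minimal worst-case error of all methods, linear or not. This is classical, see \cite{MXZ09}.

For $t=0$ the formulas of this section and the next return the sample itself. For $t\in(0,1)$, $\xi\in\R$ and $q\in\mathcal Q_{m,\xi}$ we define the weights $c=c(q,\xi,t)$ by
\begin{equation}\label{eq:weights}
H_c(\omega)\coloneqq\e^{\ii t(\xi-\pi)}\,\frac{\sin\pi t}\pi\int_\R\frac{\e^{ty}}{1-\e^{y-\ii(\omega-\xi)}}\Big(1-\frac{q(\omega)}{q(\xi-\ii y)}\Big)\dd y .
\end{equation}
The resulting formula is exact for $\e^{\ii\omega x}$ whenever $\omega\in(\xi-2\pi,\xi)$ is a zero of $q$. Integrals of this type with Chebyshev polynomials are used in \cite{HZ26}.

\begin{theorem}\label{thm:general}
Let $m\in\N$, $t\in(0,1)$, $\xi\in\R$ and $q\in\mathcal Q_{m,\xi}$ be given. Then \eqref{eq:weights} defines a vector $c\in\C^{\J}$, and
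\begin{align}
|\e^{\ii t\omega}-H_c(\omega)|&\le\frac2{\pi\sqrt m}\,\frac{|q(\omega)|}{|\sin\frac{\omega-\xi}2|},\qquad\omega\in(\xi-2\pi,\xi),\label{eq:err}\\
\|c\|_1&\le\sqrt{2m}\,\Big(1+\frac4\pi\max_\R|q|\Big).\label{eq:rob}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:Q} we have $|q(\xi-\ii y)|\ge\cosh^{2m}(y/2)$. For fixed $y$, the bracket in \eqref{eq:weights} vanishes at the zero $\omega=\xi-\ii y$ of the denominator. Hence the integrand is a combination of $\e^{\ii k\omega}$, $k\in\J$. The integral converges absolutely for every $\omega\in(\xi-2\pi,\xi)$, and thus coefficientwise.

We apply the identity $z^t=\frac{\sin\pi t}\pi\int_0^\infty\frac{z\,x^{t-1}}{z+x}\dd x$ with $z=\e^{\ii(\omega-\xi+\pi)}$ and $x=\e^y$. It shows that the term $1$ in the bracket contributes exactly $\e^{\ii t\omega}$. Put $s\coloneqq|\sin\frac{\omega-\xi}2|$. Then $|1-\e^{y-\ii(\omega-\xi)}|^2=4\e^y(s^2+\sinh^2\frac y2)$. After symmetrizing in $y$ and using $\cosh((t-\frac12)y)\le\cosh\frac y2$, we get
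\begin{equation}\label{eq:point}
|\e^{\ii t\omega}-H_c(\omega)|\le\frac{|q(\omega)|}{2\pi}\int_\R\frac{\cosh\frac y2}{(s^2+\sinh^2\frac y2)^{1/2}}\,\frac{\mathrm dy}{\cosh^{2m}\frac y2}.
\end{equation}
The first quotient in the integral is at most $1/s$. Furthermore,
\[
\int_\R\cosh^{-2m}\tfrac y2\dd y=4\prod_{j=1}^{m-1}\frac{2j}{2j+1}\le4\prod_{j=1}^{m-1}\sqrt{\frac j{j+1}}=\frac4{\sqrt m}.
\]
This proves \eqref{eq:err}.

The mean of $(s^2+\sinh^2\frac y2)^{-1}$ over a period in $\omega$ equals $(|\sinh\frac y2|\cosh\frac y2)^{-1}$. By Minkowski's inequality, the quadratic mean of \eqref{eq:point} over $(\xi-2\pi,\xi)$ is at most
\[
\frac{\max_\R|q|}{2\pi}\int_\R\frac{\mathrm dy}{|\tanh\frac y2|^{1/2}\cosh^2\frac y2}=\frac4\pi\max_\R|q| .
\]
Parseval's identity and $\|c\|_1\le\sqrt{2m}\,\|c\|_2$ give \eqref{eq:rob}.
\end{proof}

\begin{example}\label{ex:cheb}
Take $\xi=\pi$ and
\[
q(\omega)=T_{2m}\Big(\frac{\sin(\omega/2)}{\sin(\delta/2)}\Big)\Big/T_{2m}\Big(\frac1{\sin(\delta/2)}\Big),
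\]
where $T_{2m}$ is the Chebyshev polynomial. Then $|q|\le1$ on $\R$ and $|q|\le2\e^{-\gamma_\delta m}$ on $[-\delta,\delta]$. We call the corresponding weights $c^{(0)}(t)$. Since $\|1/\cos(\cdot/2)\|_{[-\delta,\delta]}^2=\frac2\pi\tan\frac\delta2$, Theorem~\ref{thm:general} gives
\[
e_{[-\delta,\delta]}(c^{(0)}(t),t)\le\alpha_m\coloneqq1.02\,\sqrt{\frac{\tan(\delta/2)}m}\;\e^{-\gamma_\delta m},\qquad\|c^{(0)}(t)\|_1\le\Lambda_m\coloneqq3.5\sqrt m .
\]
The first bound has the order \eqref{eq:HZ}.
\end{example}

\section{Sampling formula for a known spectrum}\label{sec:known}

\begin{theorem}\label{thm:upper}
Let $K$ be a multiband set. Then for all $m\in\N$ and $t\in[0,1)$ there are weights $c(t)\in\C^{\J}$ with
\[
e_K(c(t),t)\le C\,m^{-1/2}\,\e^{-\gamma(K)m},\qquad\|c(t)\|_1\le C\sqrt m\;\e^{(\Gamma(K)-\gamma(K))m},
\]
where $C$ depends only on $K$.
\end{theorem}

\begin{proof}
Let $t\in(0,1)$. Let $\xi_1<\dots<\xi_r$ be the maximum points of $G_K$ in the critical gaps of one period, and put $\xi_0\coloneqq\xi_r-2\pi$. All bands in $(\xi_{i-1},\xi_i)$ have the same label $\ell_i$. We set $\ell_{r+1}\coloneqq\ell_1+1$, $\lambda\coloneqq\e^{-2\pi\ii t}$ and
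\[
\kappa_j\coloneqq\frac{\lambda^{\ell_j}-\lambda^{\ell_{j+1}}}{1-\lambda},\qquad\text{so that}\quad|\kappa_j|\le|\ell_{j+1}-\ell_j| .
\]
Let $\tau$ and $\tau_j$ be the $2\pi$-periodic extensions of $\e^{\ii t\omega}$ from $K$ and from $(\xi_j-2\pi,\xi_j)$, respectively. On $E\cap(\xi_{i-1},\xi_i)$, the function $\e^{-\ii t\omega}\tau$ equals $\lambda^{\ell_i}$. There, $\e^{-\ii t\omega}\tau_j$ equals $1$ for $j\ge i$ and $\lambda$ for $j<i$. Telescoping gives $\sum_{j\ge i}\kappa_j+\lambda\sum_{j<i}\kappa_j=\lambda^{\ell_i}$. Hence $\tau=\sum_j\kappa_j\tau_j$ on $E$.

Let $q_j$ be the polynomial of Lemma~\ref{lem:widom} for $\xi_j$, and define
\[
c(t)\coloneqq\sum_{j=1}^r\kappa_j\,c(q_j,\xi_j,t).
\]
We have $\|q_j\|_K\le C\e^{-\gamma(K)m}$, and $\xi_j$ has positive distance from $E$. Thus \eqref{eq:err} yields the first estimate. Lemma~\ref{lem:BW} gives $\max_\R|q_j|\le C\e^{\Gamma(K)m}\|q_j\|_K$, and \eqref{eq:rob} yields the second.
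\end{proof}

We prove the matching lower bound in a stronger form, which is needed in Section~\ref{sec:limits}.

\begin{theorem}\label{thm:lower}
Let $K$ be a multiband set. Then there is $t^*\in(0,\frac12]$, equal to $\frac12$ if $K\subset(-\pi,\pi)$, with the following property. For every nondegenerate compact interval $A\subset K$ there are $h\in(0,1)$ and $C>0$ such that all $m\in\N$ and $c\in\C^{\J}$ with $e_K(c,t^*)\le1/C$ satisfy
\begin{equation}\label{eq:rigid}
e_K(c,t^*)^{1-h}\,e_A(c,t^*)^h\ge C^{-1}m^{-1/2}\,\e^{-\gamma(K)m}.
\end{equation}
In particular, $\rho_m(K,t^*)$ and $\rho_m(K)$ have the exact order $m^{-1/2}\e^{-\gamma(K)m}$.
\end{theorem}

\begin{proof}
Choose a critical gap on which $\max G_K=\gamma\coloneqq\gamma(K)$. Let $I_1$ and $I_2$ be the adjacent bands, with labels $\ell_1\ne\ell_2$, and put $t=t^*\coloneqq1/(2|\ell_1-\ell_2|)$. We abbreviate $e_K=e_K(c,t)$ and $e_A=e_A(c,t)$. Consider
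\[
u(\omega)\coloneqq\e^{-\ii t\omega}H_c(\omega),\qquad P\coloneqq H_c'-\ii tH_c\in\mathcal P_m .
\]
Then $|u'|=|P|$ on $\R$. By periodicity of $H_c$ we have $\|u-\e^{-2\pi\ii t\ell_i}\|_{I_i}\le e_K$. Hence there are points $\omega_i\in I_i$ with $|u(\omega_i)-\e^{-2\pi\ii t\ell_i}|\le Ce_K$. The two constants $\e^{-2\pi\ii t\ell_i}$ have distance $2$. If $e_K$ is small enough, it follows that $|u(\omega_2)-u(\omega_1)|\ge1$.

Lemma~\ref{lem:deriv}, applied to the components of $K$ with $v=w$, gives $\|wP\|_K\le Cm\,e_K$. We also apply it to $A$, with a polynomial $v$ that is positive in the interior of $A$. On the middle half $A'$ of $A$ this gives $\|wP\|_{A'}\le Cm\,e_A$. By Lemma~\ref{lem:BW} for $A'$ and by \eqref{eq:concave},
\[
1\le\Big|\int_{\omega_1}^{\omega_2}|P|\dd\omega\Big|\le Cm\,e_K^{1-h}e_A^h\,\Big(\e^{m\gamma/2}+\e^{m\gamma}\int_\R\e^{-ms^2/4}\dd s\Big)\le C\sqrt m\,\e^{m\gamma}\,e_K^{1-h}e_A^h .
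\]
This is \eqref{eq:rigid}. The last assertion follows from $e_A\le e_K$ and Theorem~\ref{thm:upper}.
\end{proof}

\begin{example}
Let $0<a<b<\pi$ and $K=\{\omega:a\le|\omega|\le b\}$. The characterization of $G_K$ shows that on the gaps
\[
G_K(\omega)=\arcosh\Big|\frac{2\cos\omega-\cos a-\cos b}{\cos a-\cos b}\Big|,\qquad\text{so}\quad\gamma(K)=\arcosh\frac{2+\cos a+\cos b}{\cos a-\cos b}.
\]
For twofold oversampling, that is $\delta=\pi/2$, the exponents compare as follows.
\begin{center}
\begin{tabular}{lll}
estimate & spectrum & exponent\\\hline
\eqref{eq:sinh} & any subset of $[-\pi/2,\pi/2]$ & $\pi/2\approx1.571$\\
\eqref{eq:HZ} & any subset of $[-\pi/2,\pi/2]$ & $\arcosh3\approx1.763$\\
Theorem~\ref{thm:upper} & $\pi/3\le|\omega|\le\pi/2$ & $\arcosh5\approx2.292$\\
Theorem~\ref{thm:upper} & $0\le\omega\le\pi/2$ & $2\log\cot(\pi/16)\approx3.230$
\end{tabular}
\end{center}
In the last two rows $\Gamma(K)=\gamma(K)$, so noise is amplified by $\mathcal O(\sqrt m)$.

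The set $\{\omega:2\pi\nu+a\le|\omega|\le2\pi\nu+b\}$ with $\nu\in\N$ is sampled below its Nyquist rate. It has the same Green function as $K$, but both gaps are now critical. Its exponent is $\arcosh\frac{2-|\cos a+\cos b|}{\cos a-\cos b}$.
\end{example}

\section{Sampling formula for an unknown spectrum}\label{sec:unknown}

Now only $f\in\B_\delta$ is known, together with a bound $\varepsilon\ge0$ for the errors of the data $y_k$. We estimate the spectrum from one block of samples and enlarge the estimate by several margins. Each margin gives a disc that should contain the value of $f$. Projecting onto these discs in turn makes it unnecessary to know which margin is sufficient.

\begin{algorithm}\label{alg}
Let $m\ge2$, $\delta\in(0,\pi)$, $\varepsilon\ge0$ and $y=(y_k)_{k\in\Z}$ be given. Put $J\coloneqq\lceil\log_2m\rceil$.
\begin{enumerate}
\item From the data on $\J$ compute
\begin{gather*}
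M\coloneqq2\max\Big\{0,\ \Big(\sum_{k\in\J}|y_k|^2\Big)^{1/2}-\sqrt{2m}\,\varepsilon\Big\},\qquad
\sigma(\omega)\coloneqq\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)y_k\,\e^{-\ii k\omega},\\
Z\coloneqq\big\{\omega\in[-\pi,\pi]:|\sigma(\omega)|\ge m^{-1/2}M+m\varepsilon\big\}.
\end{gather*}
\item For $j=1,\dots,J$ let $Z_j\coloneqq Z+[-2^{-j},2^{-j}]$. For $t\in[0,1)$ let
\[
r_j(t)\coloneqq\min_{c\in\C^{\J}}\big(M\,e_{Z_j}(c,t)+\varepsilon\|c\|_1\big),
\]
and let $c^{(j)}(t)$ be the minimizer of least Euclidean norm. Take $c^{(0)}(t)$ from Example~\ref{ex:cheb}, and put $r_0(t)\coloneqq\alpha_mM+\Lambda_m\varepsilon$.
\item For $n\in\Z$ let $D_j\subset\C$ be the closed disc with center $\sum_{k\in\J}c^{(j)}_k(t)\,y_{n+k}$ and radius $r_j(t)$. With the nearest point projection $\Pi_j$ onto $D_j$, return
\[
(S_my)(n+t)\coloneqq\Pi_0\Pi_1\cdots\Pi_J(0).
\]
\end{enumerate}
\end{algorithm}

For exact samples and $\varepsilon=0$ we write $S_mf$. The weights do not depend on $n$. Once they are available for a given $t$, each value $(S_my)(n+t)$ costs $\mathcal O(m\log m)$ operations.

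\begin{theorem}\label{thm:main}
Let $0<\delta<\pi$, let $f\in\B_\delta$ be nonzero, and let $|y_k-f(k)|\le\varepsilon$ for all $k\in\Z$. Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] For all $m\ge2$,
\[
\|f-S_my\|_\infty\le3.06\,\sqrt{\frac{\tan(\delta/2)}m}\;\e^{-\gamma_\delta m}\,\|f\|_2+7\sqrt m\,\varepsilon .
\]
\item[(ii)] For each $\eta\in(0,\pi-\delta)$ there is $m_0=m_0(f,\eta)$ such that $\|f-S_mf\|_\infty\le4\rho_m(K_f^\eta)\,\|f\|_2$ for $m\ge m_0$. Consequently,
\[
\limsup_{m\to\infty}\|f-S_mf\|_\infty^{1/m}\le\e^{-\gamma(K_f)} .
\]
Both statements remain true if $\Pi_0$ is omitted, in which case the algorithm does not use $\delta$.
\item[(iii)] If $K_f\ne[-\delta,\delta]$, then there are $\gamma'>\gamma_\delta$ and $C$, depending only on $K_f$ and $\delta$, and there is $m_0=m_0(f,\delta)$ such that for all $m\ge m_0$ and all $\varepsilon\ge0$,
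\[
\|f-S_my\|_\infty\le\e^{-\gamma'm}\,\|f\|_2+C\sqrt m\,\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_{k\in\Z}|f(k)|^2=\|f\|_2^2$, we always have $M\le2\|f\|_2$.

(i) The output lies in $D_0$. By \eqref{eq:basic}, the center of $D_0$ differs from $f(n+t)$ by at most $\alpha_m\|f\|_2+\Lambda_m\varepsilon$. Adding the radius gives the bound $3\alpha_m\|f\|_2+2\Lambda_m\varepsilon$.

For (ii) and (iii) we fix $\eta\in(0,\pi-\delta)$ and prove the following claim. There is $m_0(f,\eta)$ such that for $m\ge m_0$ and $\varepsilon\le m^{-2}\|f\|_2$,
\begin{equation}\label{eq:oracle}
|f(n+t)-(S_my)(n+t)|\le4\,e_{K_f^\eta}(c,t)\,\|f\|_2+2\,\|c\|_1\,\varepsilon
\end{equation}
for all $n\in\Z$, $t\in[0,1)$ and $c\in\C^{\J}$. Fix $j\in\N$ with $2^{-j}\le\eta/2$. In the steps below, ``large $m$'' depends only on $f$ and $\eta$, and includes $J\ge j$.

\emph{Step 1: $M\ge\|f\|_2$ for large $m$.} Indeed,
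\[
M\ge2\Big(\sum_{k\in\J}|f(k)|^2\Big)^{1/2}-4\sqrt{2m}\,m^{-2}\|f\|_2,
\]
and the right-hand side tends to $2\|f\|_2$.

\emph{Step 2: $Z_j\subset K_f^\eta$ for large $m$.} The Fej\'er mean of $\hat f$,
\[
\sigma_0(\omega)\coloneqq\frac1{2\pi}\int_{K_f}\hat f(s)\,\frac{\sin^2\frac{m(\omega-s)}2}{m\sin^2\frac{\omega-s}2}\dd s,
\]
satisfies $|\sigma-\sigma_0|\le m\varepsilon$. Let $\omega\in[-\pi,\pi]$ with $\dist(\omega,K_f)\ge\eta/2$. Since $\eta<\pi-\delta$, the same bound holds for the distance modulo $2\pi$. By Step~1, for large $m$,
\[
|\sigma_0(\omega)|\le\frac{\|f\|_2}{m\sin^2(\eta/4)}<m^{-1/2}M .
\]
Thus $\omega\notin Z$. Hence $Z\subset K_f^{\eta/2}$ and $Z_j\subset K_f^\eta$.

\emph{Step 3: $K_f\subset Z_j$ for large $m$.} Cover $K_f$ by finitely many open intervals $I\subset(-\pi,\pi)$ of length at most $2^{-j}$, each of which meets $K_f$. Then $\|\hat f\|_I>0$ for each of them. If $I\cap Z=\emptyset$, then on $I$
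\[
|\sigma_0|\le m^{-1/2}M+2m\varepsilon\le4m^{-1/2}\|f\|_2 .
\]
This is impossible for large $m$, because $\sigma_0\to\hat f$ in $L^2(-\pi,\pi)$. So every $I$ meets $Z$ and is contained in $Z_j$.

\emph{Step 4.} By Step~3 we have $f\in\B(Z_i)$ for $1\le i\le j$. Step~1 and \eqref{eq:basic} show that $f(n+t)\in D_i$ for $0\le i\le j$. After the projection $\Pi_j$, the distance from $f(n+t)$ is at most $2r_j(t)$. The remaining projections are onto convex sets that contain $f(n+t)$, so they do not increase this distance. Finally, Step~2 and $M\le2\|f\|_2$ give
\[
r_j(t)\le2\,e_{K_f^\eta}(c,t)\,\|f\|_2+\varepsilon\|c\|_1
\]
for every $c$. This proves \eqref{eq:oracle}, with or without $\Pi_0$.

(ii) Take $\varepsilon=0$ in \eqref{eq:oracle} and minimize over $c$. By Theorem~\ref{thm:upper} the upper limit is at most $\e^{-\gamma(K_f^\eta)}$. Now let $\eta\downarrow0$ and use \eqref{eq:gamma}.

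(iii) Choose $b\in(-\delta,\delta)\setminus K_f$. For small $\kappa>0$, the multiband set $K_\kappa\coloneqq[-\delta,\delta]\setminus(b-\kappa,b+\kappa)$ contains $K_f$. By Lemma~\ref{lem:mono} its Green function is at most that of $[-\delta,b-\kappa]$. By a translate of \eqref{eq:interval}, the maximum of the latter on $[b-\kappa,b+\kappa]$ tends to $0$ with $\kappa$. We fix $\kappa$ so that this maximum is less than $\gamma_\delta$.

By Lemma~\ref{lem:mono} there is $\eta\in(0,\min\{\kappa,\pi-\delta\})$ such that $K'\coloneqq K_\kappa^\eta$ satisfies $\gamma'\coloneqq\gamma(K')>\gamma_\delta$. On its inner gap $G_{K'}\le G_{K_\kappa}<\gamma_\delta$, and therefore $\Gamma(K')=\gamma'$. Note that $K_f^\eta\subset K'$.

If $\varepsilon\le m^{-2}\|f\|_2$, we insert the weights of Theorem~\ref{thm:upper} for $K'$ into \eqref{eq:oracle}. This gives the assertion as soon as the factor $4Cm^{-1/2}$ is at most $1$. If $\varepsilon>m^{-2}\|f\|_2$, then (i) bounds the error by $(3m^2\alpha_m+7\sqrt m)\,\varepsilon$, which is at most $8\sqrt m\,\varepsilon$ for large $m$.
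\end{proof}

\begin{remark}
The weights $c^{(0)}(t)$ may be replaced by those of any formula \eqref{eq:R} with error constant $\alpha$ on $\B_\delta$ and noise amplification $\Lambda$. With the radius $r_0=\alpha M+\Lambda\varepsilon$, the same proof gives (ii), and it gives (i) with the bound $3\alpha\|f\|_2+2\Lambda\varepsilon$. Thus every formula \eqref{eq:R} can be given the exponent $\gamma(K_f)$ at the price of a factor $3$ in its worst-case guarantee.
\end{remark}

\section{Limits of adaptation}\label{sec:limits}

We consider arbitrary maps $\Phi_m:\C^{\J}\to\C$ as methods for recovering $f(\frac12)$, and put
\[
\mathcal E_m(f)\coloneqq\big|f(\tfrac12)-\Phi_m(f|_{\J})\big| .
\]
The value $(S_mf)(\frac12)$ is of this form. The first theorem shows that the exponent in Theorem~\ref{thm:main}\,(ii) cannot be raised, even by a method designed for the given spectrum.

\begin{theorem}\label{thm:individual}
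Let $K\subset(-\pi,\pi)$ be a multiband set, and let the maps $\Phi_m$ be Borel measurable. Then there is $f\in\B(K)$ with $K_f=K$ and
\[
\liminf_{m\to\infty}\mathcal E_m(f)^{1/m}\ge\e^{-\gamma(K)} .
\]
\end{theorem}

\begin{proof}
For $m\ge1$ let $\phi_m$ be the function \eqref{eq:phi} with $t=\frac12$, and let $\hat\phi_0$ be the indicator function of $K$. With independent random variables $X_m$, uniformly distributed on $[-1,1]$, we set
\[
f\coloneqq X_0\phi_0+\sum_{m=1}^\infty m^{-2}X_m\phi_m\in\B(K).
\]
If all variables except $X_m$ are fixed, then $f|_{\J}$ is fixed, while $f(\frac12)$ is a constant plus $m^{-2}\rho_m(K,\frac12)X_m$. Hence the event $\mathcal E_m(f)\le m^{-4}\rho_m(K,\frac12)$ has probability at most $m^{-2}$. By the Borel--Cantelli lemma it occurs almost surely only finitely often. Theorem~\ref{thm:lower} then gives the lower limit.

If all variables except $X_0$ are fixed, then the zero sets of $\hat f$ in $K$ are disjoint for different values of $X_0$. All but countably many of them are null sets. Thus $K_f=K$ almost surely.
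\end{proof}

The second theorem shows that the index $m_0$ has to depend on $f$, and that the formula has to be nonlinear.

\begin{theorem}\label{thm:nonlinear}
Let $0<\delta<\pi$, and let $A\subset[-\delta,\delta]$ be a nondegenerate compact interval.
\begin{enumerate}
\item[(i)] Assume that $\mathcal E_m(f)\le a_m\|f\|_2$ on $\B_\delta$ and $\mathcal E_m(f)\le b_m\|f\|_2$ on $\B(A)$. If $\limsup a_m^{1/m}\le\e^{-\gamma_\delta}$, then $\liminf b_m^{1/m}\ge\e^{-\gamma_\delta}$.
\item[(ii)] Assume that the maps $\Phi_m$ are linear and that $\limsup\mathcal E_m(f)^{1/m}\le\e^{-\gamma_\delta}$ for every $f\in\B_\delta$. Then equality holds for some $f\in\B(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:phi}, $a_m$ and $b_m$ are positive. We equip $\B_\delta\times\B(A)$ with the norm $a_m\|f_1\|_2+b_m\|f_2\|_2$. Consider the subspace on which $f_1|_{\J}=f_2|_{\J}$. There the method returns the same value for $f_1$ and $f_2$, so the functional $f_1(\frac12)-f_2(\frac12)$ has norm at most $1$.

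By the Hahn--Banach theorem it has an extension of norm at most $1$ to the whole space. This extension has the form
\[
f_1(\tfrac12)-f_2(\tfrac12)-\sum_{k\in\J}c_k\big(f_1(k)-f_2(k)\big).
\]
Restricting it to the two factors gives $e_{[-\delta,\delta]}(c,\frac12)\le a_m$ and $e_A(c,\frac12)\le b_m$. For large $m$, \eqref{eq:rigid} now yields $a_m^{1-h}b_m^h\ge C^{-1}m^{-1/2}\e^{-\gamma_\delta m}$, and the assertion follows.

(ii) Let $a_m$ and $b_m$ be the norms of the error functional on $\B_\delta$ and on $\B(A)$. The uniform boundedness principle gives $\limsup a_m^{1/m}\le\e^{-\gamma_\delta}$. By (i), the sequence $\e^{(\gamma_\delta+1/\nu)m}b_m$ is unbounded for every $\nu\in\N$. Hence the functions $f\in\B(A)$ for which $\e^{(\gamma_\delta+1/\nu)m}\mathcal E_m(f)$ is unbounded form a residual set. Any $f$ in the intersection of these sets has the required property.
\end{proof}

\section{Conclusion}

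The exponents $\pi-\delta$ in \eqref{eq:sinh} and $\gamma_\delta$ in \eqref{eq:HZ} describe the worst function in a band. For a given function, the same $2m$ samples yield the exponent $\gamma(K_f)$ of its own spectrum, which is strictly larger unless the spectrum is the whole band. Algorithm~\ref{alg} attains this exponent for exact samples without knowing the spectrum, and it keeps the optimal worst-case order. For noise of a known level it still gains in the exponent, with noise amplification $\mathcal O(\sqrt m)$. For a known multiband spectrum, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the exact order of the error.

The gain for unknown spectra is asymptotic for each function, and Theorem~\ref{thm:nonlinear} shows that it cannot be uniform. The weights $c^{(j)}(t)$ come from convex problems that may be badly conditioned. We have not studied their computation in floating point arithmetic.

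\end{document}
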